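# SHARP LOWER BOUNDS FOR THE ESCAPE PROBLEM: HOW FAR SGD'S NOISE CANCELS SHARPNESS IN SMOOTH CONVEX WELL-SPECIFIED MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast stochastic gradient descent (SGD) can escape from a minimum whose noise covariance equals its Hessian because the model is well specified. We treat the actual mini-batch recursion, with no Gaussian, quadratic or continuous-time approximation. Each sample's negative log-likelihood is assumed convex and $\beta$-smooth. SGD starts at the minimum, with batch size $B$ and a learning rate $\eta$ such that $\eta\beta$ is bounded away from $2$. We let $\delta=d\beta\eta/B$ tend to zero with $\beta r^2$ fixed, where $d$ is the dimension and $r$ is the escape radius. We find that (i) the smallest possible exponent of the mean exit time is $\frac12\min\{1,2-\eta\beta\}\,Br^2/\eta$, uniformly over models whose smallest Hessian eigenvalue exceeds a large multiple of $\beta\delta^2\ln(1/\delta)$. For $d\ge2$ we also find that (ii) this threshold is optimal up to a constant factor, and (iii) without any threshold the fastest escape takes $\Theta(r^2/(\eta\delta^2))$ iterations. In the plane, logistic regression on eight examples attains this cubic law in $1/\eta$.

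## 1 INTRODUCTION

The noise of SGD is strong in the directions where the loss is sharp. This observation underlies much of the theory of the *escape problem*, which asks how long SGD stays near a minimum (Jastrzębski et al., 2017; Zhu et al., 2019; Xie et al., 2020). Ibayashi & Imaizumi (2021) studied the exit time from a ball by means of the quasi-potential. They described a competition: curvature holds SGD in place, and noise with covariance equal to the Hessian offsets it. Their analysis uses a quadratic loss and Gaussian noise. This leaves a question:

*How far does the noise of the actual algorithm cancel the effect of sharpness?*

Gaussian models cannot settle it. An escape is a rare event, so it depends on the tails of the sample gradients even when the batch is large. Moreover, a limit theorem for a fixed loss does not say how flat a minimum may be at a given learning rate.

The equality of covariance and Hessian has a statistical origin: it is the information identity of a well-specified likelihood. We work directly with the likelihood, and answer the question in the worst case over smooth convex models. Write $\lambda$ for the smallest Hessian eigenvalue, $\delta=d\beta\eta/B$, and

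$$\chi=\tfrac12\min\{1,\,2-\eta\beta\}.$$

For small $\delta$ and $\eta\beta$ bounded away from $2$, our findings are as follows.

- **A lower bound free of sharpness.** If $\lambda\ge\Lambda\beta\delta^2\ln(1/\delta)$ for a large constant $\Lambda$, the exponent of the mean exit time is at least $(1-\varepsilon)\chi Br^2/\eta$ (Theorem 1).
- **The constant is optimal.** Probit models approach it when $\eta\beta\le1$, and the Gaussian location model attains it when $\eta\beta>1$ (Theorem 2).
- **A cubic law for flatter minima.** Every model needs $\Omega(B^2r^2/(d^2\beta^2\eta^3))$ iterations on average. For each $d\ge2$ some model needs no more (Theorem 3).
- **The threshold is optimal.** For $d\ge2$, a small constant in place of $\Lambda$ allows the exponent to be an arbitrarily small fraction of $Br^2/\eta$ (Theorem 4).

### 1.1 COMPARISON WITH EXISTING STUDIES ON ESCAPE PROBLEM

| Study | Setting | Result |
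|---|---|---|
| Ibayashi & Imaizumi (2021) | Gaussian noise, quadratic loss | states exit time $\exp[2\frac B\eta r^2\lambda^{1/2}]$ |
| Azizian et al. (2025) | SGD, fixed non-convex problem, $\eta\to0$ | hitting times $\exp[(E\pm\varepsilon)/\eta]$, with $E$ defined variationally |
| Merad & Gaïffas (2023) | SGD, $\lambda_0$-strongly convex loss | tail exponent of order $\lambda_0r^2/(\eta\bar K^2)$ |
| Standard second-moment estimate | SGD, smooth convex loss | exit time $\Omega(r^2/\delta)$ |
| **Theorems 1, 2, 4** | SGD, smooth convex likelihood, $\lambda$ above the threshold | worst-case exit time $\exp[(1\pm\varepsilon)\chi\frac B\eta r^2]$ |
| **Theorem 3** | the same, any $\lambda$, $d\ge2$ | worst-case exit time $\Theta(r^2/\delta^2)$ |

Table 1: Exit time is $\eta$ times the number of iterations. $\bar K$ is the sub-Gaussian constant of the norm of the mini-batch noise.

The large deviation results in Table 1 fix the problem before letting the noise vanish. The concentration bound is non-asymptotic, but its exponent is proportional to the curvature. Our exponent contains no eigenvalue, and holds down to the curvature at which it becomes false. The gain comes from the likelihood structure, which those works do not assume.

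The factor $\lambda^{1/2}$ in the first row arises from an action weighted by the inverse square root of the noise covariance. The Freidlin–Wentzell action is weighted by its inverse. With that weight, the quasi-potential of their diffusion is $\|\theta-\theta^*\|^2$, which predicts the exponent $Br^2/\eta$. For $\eta\beta\le1$, our results show that the actual algorithm can lose half of this exponent, and no more, above the threshold.

**Notations**: $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. $\Phi$ and $\varphi$ are the standard normal distribution function and density. Positive constants $c,C$ may change from line to line. They never depend on the model or on $d$.

## 2 SETTING AND PROBLEM

### 2.1 STOCHASTIC GRADIENT DESCENT AND MEAN EXIT TIME

Let $\ell(\theta,x)$ be a measurable loss, with $\theta\in\mathbb R^d$ and $x$ in a standard Borel space. Starting from $\theta_0=\theta^*$, SGD runs

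$$\theta_{k+1}=\theta_k-\frac\eta B\sum_{i=1}^B\nabla\ell(\theta_k,x_{k,i}).\tag{1}$$

**Definition 1** (Mean exit time). *Let $K=\min\{k:\|\theta_k-\theta^*\|\ge r\}$ and $\nu=\eta K$. The mean exit time is $\mathbb E[\nu]$.*

### 2.2 BASIC ASSUMPTIONS

**Assumption 1** (Smooth convex losses). *For every $x$, $\ell(\cdot,x)$ is $C^2$ and $0\preceq\nabla^2\ell(\theta,x)\preceq\beta I$.*

**Assumption 2** (Well-specified model). *For every $\theta$, $p_\theta=e^{-\ell(\theta,\cdot)}$ is the density of a probability measure $P_\theta$ with respect to a fixed $\sigma$-finite measure. The $x_{k,i}$ are independent with law $P_{\theta^*}$.*

**Assumption 3** (Stable learning rate). *$\eta\beta\le\gamma_0$ for a fixed $\gamma_0<2$.*

A *model* is a pair $(\ell,\theta^*)$ satisfying Assumptions 1 and 2. Examples are logistic, probit and softmax regression, and least squares with Gaussian label noise, all with bounded features. Assumption 2 describes fresh samples. It also covers sampling with replacement from a training set whose empirical law is $P_{\theta^*}$.

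Let $H$ be the Hessian of $L(\theta)=\mathbb E[\ell(\theta,x)-\ell(\theta^*,x)]$ at $\theta^*$, and let $\lambda=\lambda_{\min}(H)$. Throughout, **"for sufficiently small $\delta$" means $\delta\le\delta_0$, where $\delta_0$ depends only on $\beta r^2$, $\gamma_0$ and the accuracy $\varepsilon$.** It does not depend on the model or on $d$.

## 3 ENTROPY COST OF ESCAPE

In this section and in all proofs we take $\theta^*=0$ and $\beta=1$. The substitution $\theta\mapsto\sqrt\beta(\theta-\theta^*)$ achieves this. It replaces $(\eta,r^2,\nu,\lambda)$ by $(\beta\eta,\beta r^2,\beta\nu,\lambda/\beta)$ and preserves $\delta$. We write

$$P=P_0,\qquad g_\theta=\nabla\ell(\theta,\cdot),\qquad T=\eta/B=\delta/d.$$

We use two classical inequalities. The first is the Donsker–Varadhan inequality

$$\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f.\tag{2}$$

The second holds for convex $1$-smooth $f$ (Nesterov, 2004, Theorem 2.1.5):

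$$f(\theta')-f(\theta)-\nabla f(\theta)\cdot(\theta'-\theta)\ge\tfrac12\|\nabla f(\theta')-\nabla f(\theta)\|^2.\tag{3}$$

**Definition 2** (Hellinger height). $\mathsf h(\theta)=\int(\sqrt{p_\theta}-\sqrt{p_0})^2\in[0,2]$.

**Lemma 1.** *(a) $\mathbb E_Pe^{v\cdot g_0}\le e^{\|v\|^2/2}$ for all $v$. Also $\mathbb E_Pg_0=0$ and $\mathbb E_Pg_0g_0^\top=H\preceq I$.*

*(b) $\mathsf h(t\theta)\le2\mathsf h(\theta)$ for $t\in[0,1]$.*

*(c) If $\|\theta\|=t\in(0,1]$, then $\lambda t^2\le C\,\mathsf h(\theta)+Ce^{-1/(16t^2)}$, with $C$ universal.*

The constant $1/2$ has a simple origin. Since $\mathbb E_P[p_\theta/p_0]=1$, inequality (2) gives $\mathbb E_Q[\ell(0)-\ell(\theta)]\le\mathrm{KL}(Q\|P)$. Thus data that favor $\theta$ over the truth cost entropy. By convexity, a small gradient step increases $\|\theta\|^2/2$ by at most about $\eta$ times this loss gap.

This argument alone leaves an error of order $\delta$ per unit time, caused by ordinary fluctuations. To reach $\delta^2$, we subtract a linear process $\xi$ that carries those fluctuations. The next lemma makes the subtraction possible. Its error is quartic in $\xi$, although no third derivative is assumed.

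**Lemma 2** (Shifted likelihood ratio). *Let $s\in[1/2,1)$ and $A\ge1$. There is $a_0=a_0(s,A)\in(0,1]$ such that, for $\|m\|\le A$ and $\|\xi\|\le a_0$,*

$$\ln\mathbb E_P\exp\Big(-s\big[\ell(\xi+m)-\ell(\xi)-m^\top H\xi\big]\Big)\le-\frac{1-s}2\,\mathsf h(m)+\frac C{1-s}\|\xi\|^4,$$

*with $C$ universal.*

**The coupling.** Let $\mathbb P$ be the law of the first $n$ batches, and let $\mathbb Q$ be any law with $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$. Order the samples lexicographically. Let $Q_{k,i}$ be the conditional law under $\mathbb Q$ of $x_{k,i}$ given the earlier samples, and set $\kappa_k=\frac1B\sum_i\mathrm{KL}(Q_{k,i}\|P)$.

Draw the pairs $(x_{k,i},x'_{k,i})$ in order, each from the maximal coupling of $Q_{k,i}$ and $P$. Then the $x_{k,i}$ have joint law $\mathbb Q$, and the $x'_{k,i}$ are independent with law $P$. The chain rule gives

$$\eta\sum_{k<n}\mathbb E\kappa_k=T\,\mathrm{KL}(\mathbb Q\|\mathbb P).\tag{4}$$

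Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalue at least $\delta$. Run (1) on the $x_{k,i}$, and define

$$\xi_0=0,\qquad \xi_{k+1}=(I-\eta H)\xi_k-\frac\eta B\sum_i\Pi g_0(x'_{k,i}),\qquad m_k=\theta_k-\xi_k.$$

The law of $\xi$ does not depend on $\mathbb Q$. We write $\mathbb E_k$ for expectation given all pairs drawn before step $k$.

**Lemma 3** (Linear process). *Let $\delta\le1$. With $C=C(\gamma_0)$, we have $\mathbb E\|\xi_k\|^{2p}\le C\delta^p$ for $p=1,2,3$. Moreover, $\mathbb E\|\xi_\tau\|^6\le Cn\eta\delta^3$ for every stopping time $\tau\le n$.*

**Lemma 4** (One-step inequality). *Let $\varepsilon\in(0,1)$. There are $c,C$ depending only on $(\varepsilon,\gamma_0)$, and $C'$ depending also on $r$, such that for sufficiently small $\delta$, on the event $\|\theta_k\|<r$,*

$$\mathbb E_k\|m_{k+1}\|^2-\|m_k\|^2\le\eta\Big[\frac{1+\varepsilon}\chi\mathbb E_k\kappa_k-c\,\mathsf h(m_k)+C(\delta^2+\|\xi_k\|^4)+C'\|\xi_k\|^6\Big].$$

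Lemmas 1 and 2 are proved in Appendix A, and Lemmas 3 and 4 in Appendix B.

## 4 MEAN EXIT TIME ANALYSIS FOR SGD

### 4.1 MAIN RESULTS

**Theorem 1** (Lower bound). *Suppose Assumptions 1, 2 and 3 hold, and let $\varepsilon\in(0,1/2]$. There is $\Lambda=\Lambda(\varepsilon,\gamma_0)$ such that, for sufficiently small $\delta$, the condition $\lambda\ge\Lambda\beta\delta^2\ln(1/\delta)$ implies*

$$\mathbb E[\nu]\ge\beta^{-1}\exp\Big[(1-\varepsilon)\,\chi\,\frac B\eta r^2\Big].$$

**Theorem 2** (Optimality of the constant). *Fix $d\ge1$ and $\beta,r,\varepsilon>0$, and suppose Assumption 3 holds. There are two models with $\lambda>0$, independent of $\eta$ and $B$, with the following property. For sufficiently small $\delta$,*

$$\mathbb E[\nu]\le\beta^{-1}\exp\Big[(1+\varepsilon)\,\chi\,\frac B\eta r^2\Big]$$

*holds for the first model if $\eta\beta\le1$, and for the second if $\eta\beta>1$.*

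Both models satisfy the hypothesis of Theorem 1 once $\delta$ is small, so the two theorems identify the worst-case exponent. The extremal mechanism changes at $\eta\beta=1$. Below that value, SGD escapes fastest through an excess of rare labels. Above it, SGD escapes fastest by overshooting in a Gaussian model. Theorem 2 is proved in Appendix C.

### 4.2 PROOF FOR THEOREM 1

We use the elementary fact that

$$\mathbb P(K\le n)\le nq\ \text{ for all }n\quad\Longrightarrow\quad\mathbb E[K]\ge\sum_{n\ge0}(1-nq)_+\ge\frac1{2q}.\tag{5}$$

**From curvature to height.** Take $\Lambda\ge1$ and $t^2=1/(48\ln(1/\delta))$. For small $\delta$ we have $t\le\min\{1,\varepsilon r\}$, and the exponential in Lemma 1(c) equals $\delta^3$. Lemma 1(b) and (c) then give, with a universal $c_*>0$,

$$\mathsf h(m)\ge c_*\Lambda\delta^2\qquad\text{whenever }\|m\|\ge\varepsilon r.\tag{6}$$

**Conditioning on the exit.** Fix $n$ with $\pi=\mathbb P(K=n)>0$. Use the coupling with $\mathbb Q=\mathbb P(\cdot\mid K=n)$, for which $\mathrm{KL}(\mathbb Q\|\mathbb P)=\ln(1/\pi)$. Almost surely, $\|\theta_k\|<r$ for $k<n$ and $\|\theta_n\|\ge r$.

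Put $V_k=\mathbb E\|m_k\|^2$. Apply Lemma 4 with $\varepsilon/8$, then Lemma 3, and take $\delta\le1/C'$. For $k<n$,

$$V_{k+1}-V_k\le\eta\Big[\frac{1+\varepsilon/8}\chi\mathbb E\kappa_k-c\,\mathbb E\mathsf h(m_k)+C\delta^2\Big],\tag{7}$$

where $c,C$ depend only on $(\varepsilon,\gamma_0)$.

Suppose $k<n$ and $V_k\ge V_*:=(\varepsilon^2+\varepsilon/8)r^2$. For small $\delta$ we have $\mathbb E\|m_k\|^4\le16r^4$. By Cauchy–Schwarz,

$$\frac\varepsilon8r^2\le\mathbb E\big[\|m_k\|^2\mathbf 1_{\|m_k\|\ge\varepsilon r}\big]\le4r^2\Pr(\|m_k\|\ge\varepsilon r)^{1/2}.$$

Hence (6) gives $\mathbb E\mathsf h(m_k)\ge(\varepsilon/32)^2c_*\Lambda\delta^2$. Choose $\Lambda$ so that the last two terms of (7) then have a non-positive sum.

Now sum (7) from the last index at which $V_k<V_*$. Such an index exists because $V_0=0$. By (4) and $\eta<2$,

$$V_n\le V_*+2C\delta^2+\frac{1+\varepsilon/8}\chi\,T\ln\frac1\pi.$$

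On the other hand, $\sqrt{V_n}\ge r-C\sqrt\delta$ by Lemma 3, and $V_*\le\frac58\varepsilon r^2$. For small $\delta$ we conclude that

$$\mathbb P(K=n)\le\exp\big[-(1-\tfrac78\varepsilon)\chi r^2/T\big]\qquad\text{for every }n.$$

By (5) and $\eta\ge T$, we get $\mathbb E[\nu]\ge\frac T2\exp[(1-\frac78\varepsilon)\chi r^2/T]$. The prefactor is absorbed because $T\le\delta$ is small. $\square$

## 5 FURTHER INVESTIGATION ON FLAT MINIMA

We now remove the condition on $\lambda$. The exponential law fails, and a polynomial law takes its place.

**Theorem 3** (Cubic law). *Suppose Assumption 3 holds. There are $c,C$ depending only on $\gamma_0$ such that, for sufficiently small $\delta$:*

*(a) every model satisfies $\mathbb E[\nu]\ge c\,r^2/\delta^2$;*

*(b) for every $d\ge2$, some model, depending on $\delta$ and $r$, has $\lambda\ge c\,\delta^2/r^2$ and $\mathbb E[\nu]\le C\,r^2/\delta^2$. For $d=2$ it can be logistic regression on eight training examples.*

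**Theorem 4** (Optimality of the threshold). *Suppose Assumption 3 holds, and let $d\ge2$ and $\varepsilon>0$. There is $c=c(\varepsilon)>0$ such that, for sufficiently small $\delta$, some model satisfies*

$$\lambda\ge c\,\beta\delta^2\ln(1/\delta)\qquad\text{and}\qquad\mathbb E[\nu]\le\beta^{-1}\exp\Big[\varepsilon\frac B\eta r^2\Big].$$

*Proof for Theorem 3(a).* Use the coupling with $\mathbb Q=\mathbb P$, so that $\kappa_k=0$. Lemmas 3 and 4 give $\mathbb E\|m_{K\wedge n}\|^2\le Cn\eta\delta^2$ and $\mathbb E\|\xi_{K\wedge n}\|^6\le Cn\eta\delta^3$. On $\{K\le n\}$, one of these two vectors has norm at least $r/2$. Hence, for $\delta\le r^4$,

$$\mathbb P(K\le n)\le Cn\eta\big(\delta^2/r^2+\delta^3/r^6\big)\le Cn\eta\delta^2/r^2.$$

Now apply (5). $\square$

## 6 EXAMPLES

This section proves Theorem 3(b) and Theorem 4. The mechanism is that fluctuations in the sharp coordinates push the flat coordinate steadily outward.

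Write $\theta=(u,y)\in\mathbb R\times\mathbb R^{d-1}$, $z=\alpha u$ and $J(y)=1-e^{-\|y\|^2}$. Here $\alpha=c_0\delta/r$, and $c_0$ is a constant chosen below. For small $\delta$ we have $\alpha\le1$, and $|z|\le1$ inside the ball.

**Lemma 5.** *Suppose that a recursion satisfies the following inside the ball, with universal constants.*

*(i) $\mathbb E_k[u_{k+1}-u_k]\ge\eta\alpha\,(c_1J(y_k)-|z_k|)$.*

*(ii) $u_{k+1}-u_k\le\eta\alpha(2+|N_k|)$, where $\mathbb E_kN_k^2\le1/B$.*

*(iii) $y_{k+1}=(1-\eta b_k)y_k+\zeta_k$, where $b_k\in[0,1]$ is determined by $\theta_k$. Given the past, $\zeta_k$ is $\eta/B$ times a sum of $B$ independent centered vectors, whose coordinates have variance at least $c$ and fourth moment at most $C$.*

*Then, for a suitable universal $c_0$ and sufficiently small $\delta$, $\mathbb E[\nu]\le Cr^2/\delta^2$ from every starting point in the ball.*

*Proof.* By (iii), $\mathbb E_k\|\zeta_k\|^2$ is of order $\eta\delta$, and $\mathbb E_k\|\zeta_k\|^3\le C(\eta\delta)^{3/2}$. We have $\nabla^2J\succeq(2-6J)I$, and the third directional derivatives of $J$ are universally bounded. Concavity of $1-e^{-t}$ gives $(1-2\eta)J(y)\le J((1-\eta b_k)y)\le J(y)$. A Taylor expansion around $(1-\eta b_k)y_k$ therefore yields, for small $\delta$,

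$$\mathbb E_kJ(y_{k+1})-J(y_k)\ge\eta\,(c_2\delta-C_2J(y_k)).$$

Take $c_0=c_1c_2/(2C_2)$. By (i) and $|z_k|\le c_0\delta$, the process $u_k+(c_1\alpha/C_2)J(y_k)$ has drift at least $c_0\eta\alpha\delta$ until the exit.

Put $t=\eta\,\mathbb E[K\wedge n]$. Since $\mathbb E\max_{k<K\wedge n}|N_k|\le(\mathbb E[K\wedge n]/B)^{1/2}$, optional stopping and (ii) give

$$c_0\alpha\delta t\le2r+C\alpha+\alpha\sqrt{\delta t}.$$

Thus $\delta t\le C(r/\alpha+1)\le Cr^2/\delta$. Let $n\to\infty$. $\square$

**Logistic regression ($d=2$).** Take four examples with feature $(\alpha,1)$, three of them labeled $1$. Take four with feature $(-\alpha,1)$, one of them labeled $1$. The other labels are $0$. Uniform sampling with replacement is exactly the logistic model with true parameter $(\alpha^{-1}\ln3,\,0)$, which we move to the origin. Assumption 1 holds, and $H=\frac3{16}\mathrm{diag}(\alpha^2,1)$.

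With $\mathrm{sig}(t)=1/(1+e^{-t})$,

$$\partial_zL=\tfrac12\big[\mathrm{sig}(\ln3+z+y)+\mathrm{sig}(\ln3+z-y)\big]-\tfrac34,$$

$$\partial_yL=\tfrac12\big[\mathrm{sig}(\ln3+z+y)-\mathrm{sig}(\ln3+z-y)\big].$$

At $z=0$,

$$-\partial_zL=\frac{3(\cosh y-1)}{4(3\cosh y+5)}\ge c_1J(y).$$

Since $\partial_zL$ is $\frac14$-Lipschitz in $z$, (i) holds. Condition (ii) holds with $N_k=0$. Finally, $\partial_yL=by$ with $b\in[0,\frac14]$, and $\partial_y\ell$ is bounded by $1$ and has variance at least $3/16$. This gives (iii).

**A model in every dimension.** Let $\phi=\frac1{20}(\sin z-J(y))$. Observe $w\sim N((z,y),2I_d)$, together with an independent sign $\mathsf s\in\{\pm1\}$ whose probability is $e^{\mathsf s\phi}/(2\cosh\phi)$. Up to a constant,

$$\ell=\tfrac14\|w-(z,y)\|^2-\mathsf s\phi+\ln\cosh\phi.$$

In the variables $(z,y)$ we have $\|\nabla^2\phi\|\le1/10$ and $\|\nabla\phi\|^2\le1/200$. So the Hessian of $\ell$ in these variables lies between $\frac14I$ and $\frac34I$. Assumption 1 follows, with $H\succeq\frac14\mathrm{diag}(\alpha^2,1,\dots,1)$.

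Under $P$ the sign is uniform and $w$ is centered. Writing $w=(w_1,w')$,

$$\partial_z\ell=\tfrac12(z-w_1)+\tfrac1{20}(\tanh\phi-\mathsf s)\cos z,\qquad\nabla_y\ell=\tfrac12(y-w')-\tfrac1{10}(\tanh\phi-\mathsf s)e^{-\|y\|^2}y.$$

Since $\tanh\phi\le-J/40+|z|/20$ and $\cos z\ge1/2$, (i) holds. Condition (iii) is immediate. Condition (ii) holds even with $1$ in place of $2$, where $N_k$ is the batch mean of $w_1/2$.

Lemma 5, applied to these two models, proves Theorem 3(b). $\square$

*Proof for Theorem 4.* Add to the last model an independent bit that equals $1$ with probability $\Phi(-a-u/2)$. Choose $a$ so that $q:=\Phi(-a)=c'\delta^2$, where $c'\le1$. The function $-\ln\Phi$ has second derivative in $(0,1)$ (Sampford, 1953). The bit therefore adds at most $\frac14$ to the Hessian, and Assumption 1 still holds.

The bit's Fisher information in $u$ is $\varphi(a)^2/(4q(1-q))\ge qa^2/4$, and $a^2\sim2\ln(1/q)$. Hence $\lambda\ge\frac14c'\delta^2\ln(1/\delta)$ for small $\delta$.

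Condition on all bits being $0$. Each step then adds $\frac\eta2(\varphi/\Phi)(a+u/2)$ to $u$. Inside the ball this quantity is positive and at most $\eta q^{1-o(1)}\le\eta\alpha$. So Lemma 5 applies to the conditioned recursion. From any starting point, that recursion exits within $n=\lceil2Cr^2/(\eta\delta^2)\rceil$ steps with probability at least $1/2$.

All bits in these steps are $0$ with probability $(1-q)^{Bn}\ge\exp[-6Cc'r^2/T]$. By the Markov property,

$$\mathbb E[\nu]\le2\eta n\exp[6Cc'r^2/T].$$

Take $c'\le\varepsilon/(12C)$. The prefactor is at most $6Cr^2/T^2$, and is absorbed for small $\delta$. $\square$

## 7 RELATED WORKS

**Exit of SGD**: The exit problem studied here, and the competition between curvature and Hessian-shaped noise, come from Ibayashi & Imaizumi (2021). Their work builds on Zhu et al. (2019) and Xie et al. (2020). Azizian et al. (2024; 2025) extend the theory of Freidlin & Wentzell (2012) to non-Gaussian SGD, with a Hamiltonian given by the cumulant generating function of the gradient.

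**Bias and drift**: Dieuleveut et al. (2020) expand the stationary bias of SGD to first order in $\eta$ for strongly convex losses. Our examples make that bias as large as the ball. Noise-induced motion along flat directions was studied by Blanc et al. (2020) and Li et al. (2022), on a scale of $\eta^{-2}$ iterations. Theorem 3 shows that smooth convex likelihoods need $\eta^{-3}$ iterations to move a fixed distance from the minimum.

**Proof techniques**: The bound $\mathbb E[p_\theta/p_{\theta^*}]\le1$ is the central condition of statistical learning (van Erven et al., 2015). Turning a probability into an entropy cost follows Dupuis & Ellis (1997). Subtracting a linearized recursion goes back at least to Aguech et al. (2000) and Bach & Moulines (2013). Curvature-free estimates usually rely on self-concordance (Bach, 2010), which holds automatically in many exponential families (Liu et al., 2024). Lemma 2 plays that role here, using only convexity, smoothness and normalization.

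## 8 CONCLUSION

For smooth convex well-specified models and small $\delta$, the noise of SGD removes sharpness from the worst-case escape exponent, which equals $\chi Br^2/\eta$. In dimension at least two, this persists down to curvature of order $\beta\delta^2\ln(1/\delta)$ and no further, and the fastest escape overall follows a cubic law. These are worst-case statements, and a particular model may escape more slowly. Our proofs do not cover non-convex networks or misspecified models.

## REFERENCES

- R. Aguech, E. Moulines, P. Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.*, 2000.
- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.
- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398, 2025.
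- F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
- A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
- P. Dupuis, R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
- M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 2012.
- H. Ibayashi, M. Imaizumi. Quasi-potential theory for escape problem: Quantitative sharpness effect on SGD's escape from local minima. 2021. Revised version: arXiv:2111.04004.
- S. Jastrzębski et al. Three factors influencing minima in SGD. arXiv:1711.04623, 2017.
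- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- S. Liu, A. Ayoub, F. Sentenac, X. Tan, C. Szepesvári. Almost free: Self-concordance in natural exponential families and an application to bandits. arXiv:2410.01112, 2024.
- I. Merad, S. Gaïffas. Convergence and concentration properties of constant step-size SGD through Markov chains. arXiv:2306.11497, 2023.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.
- M. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 1953.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- Z. Xie, I. Sato, M. Sugiyama. A diffusion theory for deep learning dynamics. arXiv:2002.03495, 2020.
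- Z. Zhu, J. Wu, B. Yu, L. Wu, J. Ma. The anisotropic noise in stochastic gradient descent. *ICML*, 2019.

## A PROOFS FOR LEMMA 1 AND LEMMA 2

In this appendix, $\mathbb E=\mathbb E_P$. By Assumption 1,

$$\ell(\theta)-\ell(0)=g_0\cdot\theta+\rho_\theta,\qquad0\le\rho_\theta\le\tfrac12\|\theta\|^2.\tag{8}$$

*Proof of Lemma 1.* (a) Insert (8) into $\mathbb Ee^{\ell(0)-\ell(\theta)}=1$ to get the sub-Gaussian bound. That bound permits differentiating the same identity twice at $0$, which gives the other statements.

(b) Let $R=p_\theta/p_0$. Convexity gives $p_{t\theta}/p_0\ge R^t$, so $\mathsf h(t\theta)\le2(1-\mathbb ER^{t/2})$. Hölder's inequality and $\mathbb ER=1$ give

$$\mathbb ER^{t/2}\ge(\mathbb ER^{1/2})^{2-t}\ge(1-\mathsf h(\theta)/2)^2\ge1-\mathsf h(\theta).$$

(c) Let $v=\ell(\theta)-\ell(0)$. Then $\mathbb E\rho_\theta=\mathbb Ev=\mathbb E[e^{-v}-1+v]$. By (8),

$$\lambda t^2\le2\mathbb Ev^2+2\mathbb E\rho_\theta^2\le\mathbb E\big[2v^2+e^{-v}-1+v\big].$$

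On $\{|v|\le1\}$ the integrand is at most $C(e^{-v/2}-1)^2$, whose mean is $C\mathsf h(\theta)$. The complementary event forces $|g_0\cdot\theta|\ge1/2$, so it has probability at most $2e^{-1/(8t^2)}$. Cauchy–Schwarz bounds its contribution by $Ce^{-1/(16t^2)}$. $\square$

*Proof of Lemma 2.* Put $a=\|\xi\|$. By continuity we may assume $0<a\le1$. For $t\in[0,1]$ define

$$R_t=\frac{p_{t\xi+m}}{p_{t\xi}},\quad S_t=\sqrt{R_t}-1,\quad Y_t=\frac{p_{t\xi}}{p_0},\quad\Gamma_t=\|g_{t\xi+m}-g_{t\xi}\|\le A,\quad Z=g_0\cdot\xi.$$

Let $\sigma_t=\|S_t\|_2$, so that $\sigma_0^2=\mathsf h(m)$. Let $\varsigma=\sigma_0+a^2\le3$.

Call a random variable *tame* if each of its $L^q$ norms, $q<\infty$, is bounded in terms of $q$ and $A$ only. By (8) and Lemma 1(a), the variables $R_t$, $\ln R_t$, $Z/a$ and $(Y_t-1)/a$ are tame. Also $\|Z\|_2\le a$ and $\|1-Y_1-Z\|_2\le Ca^2$. For tame $W$ and tame $U\ge0$, Hölder's inequality gives

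$$\mathbb E[|W|U]\le(\mathbb EU)^{9/10}\big(\mathbb E[U|W|^{10}]\big)^{1/10}\le C_A(\mathbb EU)^{9/10}.\tag{9}$$

Below, $o(\cdot)$ refers to $a\to0$, uniformly for fixed $A$. Since $\varsigma\ge a^2$, we have $a\varsigma^{8/5}\le a^{1/5}\varsigma^2$. So $a\varsigma^p=o(\varsigma^2)$ for every $p\ge8/5$.

**Step 1: the Hellinger distance controls the gradient difference.** Let

$$\mathsf h_t=\int(\sqrt{p_{t\xi+m}}-\sqrt{p_{t\xi}})^2=\mathbb E[Y_tS_t^2].$$

By (9),

$$|\mathsf h_t-\sigma_t^2|\le C_Aa\,\sigma_t^{9/5}.\tag{10}$$

Let $\bar\theta=t\xi+m/2$ and $\mathcal D=\frac12[\ell(t\xi)+\ell(t\xi+m)]-\ell(\bar\theta)$. Applying (3) from $\bar\theta$ to each endpoint gives $\Gamma_t^2\le8\mathcal D$. Moreover, $\sqrt{p_{t\xi}p_{t\xi+m}}=p_{\bar\theta}e^{-\mathcal D}$. Since $p_{\bar\theta}$ integrates to one,

$$\mathbb E[Y_t\sqrt{R_t}\,\Gamma_t^2]\le8\int p_{\bar\theta}\,\mathcal De^{-\mathcal D}\le8\int p_{\bar\theta}(1-e^{-\mathcal D})=4\mathsf h_t.$$

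Set $\omega_t^2=\mathbb E[\sqrt{R_t}\,\Gamma_t^2]$. By (9) and (10), $\omega_t^2\le4\sigma_t^2+C_Aa(\sigma_t^{9/5}+\omega_t^{9/5})$. Young's inequality gives $\omega_t^2\le9\sigma_t^2+C_Aa^{10}$. Thus, for small $a$,

$$\omega_t\le3(\sigma_t+a^2).\tag{11}$$

**Step 2: the Hellinger distance is stable under the shift.** We have $|\partial_tS_t|\le\frac a2\sqrt{R_t}\,\Gamma_t$. Separating the cases $R_t\le16$ and $R_t>16$ gives

$$|\partial_tS_t|\le a\big(R_t^{1/4}\Gamma_t+A\min\{|S_t|,S_t^2\}\big).\tag{12}$$

By (11), $\|\partial_tS_t\|_2\le(3+A)a(\sigma_t+a^2)$. For small $a$, Gronwall's inequality yields

$$\sigma_t+a^2\le2\varsigma,\qquad|\sigma_1-\sigma_0|\le C_Aa\varsigma.$$

With (10), both $\sigma_1^2$ and $\mathsf h_1$ equal $\sigma_0^2+o(\varsigma^2)$.

**Step 3: the cross term.** We claim that

$$\big|2\mathbb E[(1-Y_1)S_1]+m^\top H\xi\big|\le Ca^2\varsigma+o(\varsigma^2).\tag{13}$$

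First, $|\mathbb E[(1-Y_1-Z)S_1]|\le Ca^2\varsigma$. Second, (12), (11) and (9) give

$$|\mathbb E[Z(S_1-S_0)]|\le a\int_0^1\big(a\omega_t+A\,\mathbb E[|Z|S_t^2]\big)\,dt\le6a^2\varsigma+o(\varsigma^2).$$

Third, let $v=-\ln R_0$ and $w=2S_0+v=2(e^{-v/2}-1+v/2)$. Then

$$0\le w\le C(1+|v|)S_0^2,\qquad2S_0+g_0\cdot m=w-\rho_m.$$

Since $\mathbb ER_0=1$, we have $2\mathbb ES_0=-\sigma_0^2$. So $\mathbb E\rho_m=\mathbb Ew+\sigma_0^2\le C_A\varsigma^{9/5}$ by (9). Using (9) again,

$$\mathbb E[|Z|(w+\rho_m)]\le C_Aa\big(\varsigma^{9/5}+\varsigma^{81/50}\big)=o(\varsigma^2).$$

As $\mathbb E[Z\,g_0\cdot m]=m^\top H\xi$, these three estimates prove (13).

**Step 4: conclusion.** The weighted AM–GM inequality gives $R_1^s\le1+2sS_1+(2s-1)S_1^2$. From $\mathbb E[Y_1R_1]=\mathbb EY_1=1$ we get $2\mathbb E[Y_1S_1]=-\mathsf h_1$. Therefore

$$\ln\mathbb ER_1^s\le-s\mathsf h_1+(2s-1)\sigma_1^2+2s\,\mathbb E[(1-Y_1)S_1].$$

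By Steps 2 and 3,

$$\ln\mathbb ER_1^s+s\,m^\top H\xi\le-(1-s)\sigma_0^2+Ca^2\varsigma+o(\varsigma^2).$$

For small $a$, each of the last two terms is at most $\frac{1-s}4\sigma_0^2+\frac C{1-s}a^4$. $\square$

## B PROOFS FOR LEMMA 3 AND LEMMA 4

*Proof of Lemma 3.* Let $v$ be a unit eigenvector of $H$ with eigenvalue $h\in[\delta,1]$. Then $v\cdot\xi_k$ is a sum of the independent centered variables $-T(1-\eta h)^{k-1-j}\,v\cdot g_0(x'_{j,i})$.

Since $\sum_j(1-\eta h)^{2j}\le C/(\eta h)$, their variances sum to at most $CT$. For $p=2,3$, their $2p$-th moments sum to at most $CT^{2p-1}/h\le CT^p$, because $h\ge T$. Rosenthal's (1970) inequality for independent centered variables states that

$$\mathbb E\Big|\sum X_i\Big|^{2p}\le C_p\Big[\Big(\sum\mathbb EX_i^2\Big)^p+\sum\mathbb E|X_i|^{2p}\Big].$$

It gives $\mathbb E|v\cdot\xi_k|^{2p}\le CT^p$. Minkowski's inequality over the coordinates gives $\mathbb E\|\xi_k\|^{2p}\le C(dT)^p=C\delta^p$.

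The noise added in one step is centered, with $2p$-th moment at most $C(\eta\delta)^p$. Also $\|I-\eta H\|\le1$. A second-order Taylor expansion gives

$$\mathbb E_k\|\xi_{k+1}\|^6\le\|\xi_k\|^6+C\eta\big(\delta\|\xi_k\|^4+\delta^3\big).$$

Optional stopping finishes the proof. $\square$

*Proof of Lemma 4.* Fix a small $\iota>0$ and drop the index $k$. Let $\bar Q=\frac1B\sum_iQ_{k,i}$. By convexity, $\mathrm{KL}(\bar Q\|P)\le\kappa$. Define the random function

$$F(z)=\mathbb E_{\bar Q}[\ell(\xi+z)-\ell(\xi)]-z^\top H\xi,\qquad z\in\mathbb R^d.$$

It is convex and $1$-smooth, with $F(0)=0$. Put $G=\nabla F(m)$, $G_0=\nabla F(0)$ and $\mathcal B=m\cdot G-F(m)$. By (3) applied to each sample,

$$2\mathcal B\ge\mathbb E_{\bar Q}\|g_{\xi+m}-g_\xi\|^2\ge\|G-G_0\|^2.\tag{14}$$

The update is $m_{k+1}=m-\eta(G+M)$. Here $M$ is the average of the $B$ martingale differences obtained by conditionally centering

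$$U_i=g_{\xi+m}(x_{k,i})-\Pi g_0(x'_{k,i}).$$

Since $\mathbb E_k[m\cdot M]=0$,

$$\frac{\mathbb E_k\|m_{k+1}\|^2-\|m\|^2}\eta\le\mathbb E_k\Big[-2m\cdot G+(1+\iota)\eta\|G\|^2+(1+\iota^{-1})\eta\|M\|^2\Big].\tag{15}$$

**Step 1: the martingale term.** Split $U_i$ as

$$(g_{\xi+m}-g_\xi)(x_{k,i})+(g_\xi-g_0)(x_{k,i})+[g_0(x_{k,i})-g_0(x'_{k,i})]+(I-\Pi)g_0(x'_{k,i}).$$

Averaged over $i$, the mean squares of the first, second and fourth terms are at most $2\mathbb E_k\mathcal B$, $\|\xi\|^2$ and $d\delta$.

For the third term, write $Q=Q_{k,i}$. Under the maximal coupling, its conditional mean square is at most

$$2\int\|g_0\|^2\,d|Q-P|=2d\,(\mathbb E_QW-\mathbb E_PW),\qquad W=\mathrm{sign}\Big(\frac{dQ}{dP}-1\Big)\frac{\|g_0\|^2}d.$$

Jensen's inequality over the coordinates and Lemma 1(a) give $\mathbb E_Pe^{|W|/4}\le\sqrt2$. Hence $\ln\mathbb E_Pe^{t(W-\mathbb E_PW)}\le Ct^2$ for $0\le t\le c$. Optimizing (2) over $t$ gives

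$$\mathbb E_QW-\mathbb E_PW\le C\big(\sqrt{\mathrm{KL}(Q\|P)}+\mathrm{KL}(Q\|P)\big).$$

By orthogonality of martingale differences, $T\le\delta$ and $Td=\delta$,

$$\eta\,\mathbb E_k\|M\|^2\le C\delta\,\mathbb E_k\big[\mathcal B+\|\xi\|^2+\sqrt\kappa+\kappa+\delta\big].$$

For small $\delta$, Young's inequality gives

$$(1+\iota^{-1})\eta\,\mathbb E_k\|M\|^2\le\mathbb E_k[2\iota\mathcal B+\iota\kappa]+C_\iota(\delta^2+\|\xi\|^4).\tag{16}$$

**Step 2: a lower bound on $F$.** By (2) and Lemma 1(a), $\|G_0\|\le\sqrt{2\kappa}+2\|\xi\|$. Also $\|m\|\le r+\|\xi\|$, and $z\mapsto z-\nabla F(z)$ is $1$-Lipschitz. So the three points $m$, $m-G$ and $-G_0$ have norm at most $r+3\|\xi\|+\sqrt{2\kappa}$. We claim that every $z$ in this ball satisfies

$$-F(z)+\tfrac\iota2\mathsf h(z)\le\mathcal E:=(1+3\iota)\kappa+C_\iota\|\xi\|^4+C_{\iota,r}\|\xi\|^6.\tag{17}$$

Take $a_0$ from Lemma 2 with $s=1/(1+\iota)$ and $A=r+5$. If $\kappa\le1$ and $\|\xi\|\le a_0$, then (17) follows from Lemma 2 and (2).

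In all cases, smoothness and (2) give

$$-F(z)\le\mathbb E_{\bar Q}[\ell(0)-\ell(z)]+2\|\xi\|\|z\|\le\kappa+2\|\xi\|\|z\|.$$

So the left side of (17) is at most $(1+\iota)\kappa+\iota+2r\|\xi\|+C_\iota\|\xi\|^2$. Decrease $a_0$ so that $2ra_0+C_\iota a_0^2\le\iota$. If $\kappa>1$ and $\|\xi\|\le a_0$, the bound is at most $(1+3\iota)\kappa$. If $\|\xi\|>a_0$, it is at most $(1+\iota)\kappa+C_{\iota,r}\|\xi\|^6$. This proves (17).

**Step 3: the gradient step.** Smoothness gives $F(m-G)\le F(m)-\frac12\|G\|^2$ and $F(-G_0)\le-\frac12\|G_0\|^2$. By (17),

$$-F(m)\le\mathcal E-\tfrac12\|G\|^2,\qquad-F(m)\le\mathcal E-\tfrac\iota2\mathsf h(m),\qquad\|G_0\|^2\le2\mathcal E.$$

Combine the first two bounds with weights $1-\iota$ and $\iota$. Use $m\cdot G=F(m)+\mathcal B$ and (14). With $p=1-\iota$ and $q=((1+\iota)\eta-p)_+$, we obtain

$$-2m\cdot G+2\iota\mathcal B+(1+\iota)\eta\|G\|^2\le2\mathcal E-\iota^2\mathsf h(m)+q\|G\|^2-p\|G-G_0\|^2.$$

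For small $\iota$ we have $p-q\ge2\chi-4\iota>0$. Maximizing over $G$ gives

$$q\|G\|^2-p\|G-G_0\|^2\le\frac{pq}{p-q}\|G_0\|^2\le\frac{2q\,\mathcal E}{p-q}.$$

So the right side of the previous display is at most $\mathcal E/(\chi-2\iota)-\iota^2\mathsf h(m)$.

Insert this bound and (16) into (15). The coefficient of $\kappa$ is $(1+3\iota)/(\chi-2\iota)+\iota$. It is at most $(1+\varepsilon)/\chi$ when $\iota$ is small in terms of $\varepsilon$ and $\gamma_0$. $\square$

## C PROOF FOR THEOREM 2

In both models the first coordinate $u$ evolves autonomously. Let $K'\ge K$ be its exit step from $(-r,r)$. If $\mathbb P(K'\le n)\ge\pi$ from every starting point, then the Markov property gives $\mathbb E[\nu]\le\eta n/\pi$.

**The case $\eta>1$.** Take $P_\theta=N(\theta,I)$. From any starting point, $u_n$ is Gaussian with variance

$$s_n^2=T\,\frac{1-(1-\eta)^{2n}}{2-\eta}.$$

So $\mathbb P(K'\le n)\ge\Phi(-r/s_n)$. Since $|1-\eta|\le\gamma_0-1<1$, a large fixed $n$ gives the exponent $(1+\varepsilon)(1-\eta/2)r^2/T$, as required.

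**The case $\eta\le1$.** Observe a bit $\mathsf b$ with success probability $q(u)=\Phi(u-a)$. Observe the other coordinates through an independent $N(y,I)$ variable. Assumption 1 holds by the fact about $-\ln\Phi$ used in Section 6, and $\lambda>0$.

Let $h=(\ln q)'$. Then

$$\partial_u\ell=-(\mathsf b-q(u))\frac{h(u)}{1-q(u)},$$

and the standard Mills ratio bounds give $a-u\le h(u)\le a-u+1$ whenever $a-u\ge1$.

Fix a small $\iota>0$. Define $\mathbb Q$ by drawing the bits of step $k<K'$ with success probability $\tilde q=q(u_k^++\iota)$, where $u^+=\max\{u,0\}$. Later bits keep their law. The mean increment of $u$ is $\eta\psi(u)$ and the entropy per sample is $\kappa(u)$, where

$$\psi(u)=\frac{(\tilde q-q(u))h(u)}{1-q(u)}\ge\tilde q\,\big(1-e^{-\iota(a-r-\iota)}\big)(a-r),$$

$$\kappa(u)\le\tilde q\ln\frac{\tilde q}{q(0)}\le\tilde q\,(a+1)(u^++\iota).$$

Fix $a$, depending on $r$ and $\iota$, so large that on $(-r,r)$

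$$\kappa(u)\le(u^++2\iota)\psi(u),\qquad0<\inf\psi\le\sup\psi\le\iota.$$

The increments of $u$ are bounded by $C_a\eta$, so optional stopping gives $\mathbb E_{\mathbb Q}K'\le C_a/\eta$. Hence $\mathbb Q(K'\le n)\ge1-\iota$ for $n=\lceil C_a/(\iota\eta)\rceil$.

The centered increments $\zeta_k$ have conditional fourth moment at most $C_a\eta^4/B^2$. Therefore $\mathbb E_{\mathbb Q}\max_{k<K'}\zeta_k^4\le C_aT^2$. Also $u_{K'\wedge n}\le r+\iota+\max_{k<K'}|\zeta_k|$.

The function $W(u)=\frac12(u^+)^2+2\iota u$ is convex and increasing. By convexity, its mean increment is at least $\eta W'(u)\psi(u)\ge\eta\kappa(u)$. For small $T$, the entropy of the first $n$ steps therefore satisfies

$$T\,\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathbb E_{\mathbb Q}W(u_{K'\wedge n})-W(u_0)\le\tfrac12r^2+C_r\iota.$$

The data processing inequality, applied to the event $\{K'\le n\}$, gives

$$\ln\frac1{\mathbb P(K'\le n)}\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2}{1-\iota},$$

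uniformly in $u_0\in(-r,r)$. Since $\eta n$ is bounded, taking $\iota$ small and then $\delta$ small gives $\mathbb E[\nu]\le\exp[(1+\varepsilon)r^2/(2T)]$. $\square$
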